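# The price of rotation invariance in depth-weighted sparse regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Data depth; LASSO; minimax rate; rotation invariance; weighted least squares.

*MSC 2020:* Primary 62J07; secondary 62F35, 62C20

*Abstract:* The LASSO can be protected against outliers by weighting each observation according to its depth. Depth ignores rotations of the predictors, whereas sparsity does not, and we determine the cost of this mismatch. The model has one response, no intercept, and standard Gaussian predictors and errors. Suppose that the slope is $k$-sparse with $k\ge2$, that $m\ge1$ of the $n$ observations may be replaced arbitrarily, and that $m\log(\mathrm en/m)\le p\le c_0n$ for a small constant $c_0$. The minimax error over all nonrandomized rotation invariant weights is then of order
$$\sqrt{k\log(\mathrm ep/k)/n}+\sqrt{mp}/n+(p/n)^{3/2}.$$
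Without invariance the last two terms can be replaced by $(m/n)\log(n/m)$. When $p/n\to0$ and the last term dominates, its exact constant is $1/2$, and a single outlier forces it. When $p/n\to\infty$ and the slope stays away from zero, one outlier that changes no interpoint distance makes every such estimator asymptotically no better than the zero vector.

## 1. INTRODUCTION

Consider a sample $Z=\{(x_i,y_i)\}_{i\le n}$ from the model
$$y_i=x_i^\top\beta+e_i,\qquad x_i\sim N(0,I_p),\quad e_i\sim N(0,1),\tag{1}$$
where all $x_i$ and $e_i$ are independent. The slope $\beta$ belongs to the set $\Theta_k$ of vectors with at most $k$ nonzero entries. Given weights $w_i\ge0$ and a number $\lambda\ge0$, a weighted LASSO estimate is any
$$\hat\beta\in\arg\min_b\ \tfrac12\sum_{i=1}^nw_i(y_i-x_i^\top b)^2+\lambda\|b\|_1.\tag{2}$$

Dutta & Genton (2017, Section 6) proposed taking $w_i$ to be a function of the spatial depth of $(y_i,x_i)$ in the data cloud, and studied this method, LASSO-SPD, by simulation. Its two steps have different symmetries. The weights are the same in every orthonormal basis of $\mathbb R^p$, while the penalty singles out one basis. We ask how robust (2) can be when its weights are computed without knowing the basis in which $\beta$ is sparse.

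Without outliers the restriction costs nothing, because equal weights already give the optimal rate. With outliers we find that it costs two terms, $\sqrt{mp}/n$ and $(p/n)^{3/2}$, provided that $p$ and the number $m$ of outliers are at most a small fraction of $n$. Neither term is reduced by sparsity. For bounded $k\ge2$, a single outlier dominates the error once $p$ exceeds about $n^{2/3}$, whichever depth is used.

Several lines of work are related. Gao (2020) found the unrestricted minimax rate under Huber contamination, using a regression depth built from sparse directions. Sasai & Fujisawa (2024) and Liu & Novikov (2024) combined case weights with a penalized Huber loss, but their weights use the coordinate system. Chen, Caramanis, & Mannor (2013) showed that one unbounded outlier defeats a broad class of unweighted convex procedures. They also argued informally that outliers cannot be removed before the sparse structure is known. Koh, Steinhardt, & Liang (2022) constructed attacks on particular screening rules. Tyler (2010) showed that affine invariant statistics degenerate when the dimension is at least $n-1$, an obstruction that does not apply to spatial depth.

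The closest lower bounds are those of Ng (2004) and Warmuth et al. (2024), for procedures that are rotation invariant *as a whole*. Such procedures cannot exploit sparsity even in clean data, so these bounds do not cover (2). We borrow the device of a rotation invariant prior from the latter paper. We know of no earlier minimax bound for procedures in which only the weighting step is invariant.

Section 2 gives the minimax rate, and Section 3 examines the effect of one outlier. Weights that attain the bounds are constructed in Section 4. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. DEPTH WEIGHTS AND THE LASSO

### 2.1. Invariant Weights

A *weight rule* is a Borel map from samples to $[0,\infty)^n\setminus\{0\}$; in particular it is not randomized. It is *invariant* if its value is unchanged when every $x_i$ is replaced by $Qx_i$, for any orthogonal matrix $Q$. Weights based on spatial, projection or halfspace depth are invariant. So are weights based on robust Mahalanobis distances, on interpoint distances, or on the residuals of a rotation equivariant robust regression.

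Let $\mathcal N_m(Z)$ be the set of samples that differ from $Z$ in at most $m$ observations. This is the neighbourhood used for the finite sample breakdown point (Donoho & Huber, 1983). Writing $\|\cdot\|$ for the Euclidean and operator norms, define the risk of an estimator to be
$$\inf\Big\{t:\ \sup_{\beta\in\Theta_k}P_\beta\Big(\sup_{Z^*\in\mathcal N_m(Z)}\|\hat\beta(Z^*)-\beta\|>t\Big)\le\frac1{10}\Big\}.$$
Let $R_m$ be the infimum of this risk over all estimators (2) with invariant weights. The weight rule may depend on $(n,p,k,m)$. The choice of $\lambda$ may depend on the data in any measurable way, and need not be invariant.

### 2.2. The Minimax Rate

Throughout we write
$$\gamma=p/n,\qquad\varepsilon=m/n,\qquad s=\sqrt{k\log(\mathrm ep/k)/n}.$$

**Proposition 1** *There are absolute constants $c,C,c_0,n_0>0$ such that, for $n\ge n_0$, $2\le k\le p\le c_0n$ and $1\le m\le c_0n$,*
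$$c\Big\{s+\frac{\sqrt{mp}}n+\gamma^{3/2}+\varepsilon\Big\}\le R_m\le C\Big\{s+\frac{\sqrt{mp}}n+\gamma^{3/2}+\varepsilon\sqrt{\log(1/\varepsilon)}\Big\}.$$
*If also $m\log(\mathrm en/m)\le p$, then $R_m\asymp s+\sqrt{mp}/n+\gamma^{3/2}$.*

For comparison, the rate of Gao (2020) is $s+\varepsilon$, and least squares on clean data has error of order $\sqrt\gamma$. In the range of Proposition 1, invariant weights preserve the rate $s$ against one outlier if and only if
$$p^3\lesssim n^2k\log(\mathrm ep/k).$$
They can give an error of order $\varepsilon$ only if $n\gtrsim p/\varepsilon$, whereas Gao's rate is of that order once $n\gtrsim k\log(\mathrm ep/k)/\varepsilon^2$.

## 3. A SINGLE OUTLIER

### 3.1. The Exact Cost

The next bound holds along the whole regularization path, so even an oracle choice of $\lambda$ cannot avoid it.

**Proposition 2** *Let $n\to\infty$ and $p^3/n^2\to\infty$, and consider any sequence of invariant weight rules. There are numbers $t_n$ and vectors $\beta\in\Theta_2$ with $\|\beta\|\le1$ such that the following holds for large $n$. With probability greater than $1/10$, one observation can be replaced so that every solution of (2), for every $\lambda\ge0$, satisfies $\|\hat\beta-\beta\|>t_n$. Here*

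*(a) $t_n=\{1/2-o(1)\}\gamma^{3/2}$ if $\gamma\to0$;*

*(b) $\liminf t_n>0$ if $\liminf\gamma>0$.*

**Proposition 3** *Let $n\to\infty$ with $2\le k\le p$, $\gamma\to0$, $s=o(\gamma^{3/2})$ and $1\le m=o(p^2/n)$. Then*
$$R_m=\{1/2+o(1)\}\,(p/n)^{3/2}.$$

In this regime the first outlier does as much harm as any $o(p^2/n)$ outliers. For example, if $k=2$ and $p\sim n^{0.9}$, then $R_1\sim n^{-0.15}/2$, while the error on clean data is of order $\sqrt{\log n/n}$.

The exponent and the constant have a simple informal explanation. An invariant rule can locate $\beta$ only up to an error $d$ of length about $\sqrt\gamma$. It also cannot tell a sparse unit vector $v$ from a random one. Hence the predictor vector $x=\sqrt{p/2}\,(v+d/\|d\|)$, with a response close to its fitted value, looks ordinary. Its true residual has size $\sqrt{p\gamma/2}$ and its coordinate along $v$ is $\sqrt{p/2}$. Their product, divided by $n$, is $\gamma^{3/2}/2$. The proof must also show that the rule can neither withhold weight from such a point nor offset it through the other weights.

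### 3.2. More Variables Than Observations

LASSO-SPD was designed for $p\gg n$. There the outlier can be hidden exactly.

**Proposition 4** *Let $n\to\infty$, $\gamma\to\infty$ and $\gamma\|\beta\|^2\to\infty$, and consider any sequence of invariant weight rules. One predictor vector can be altered, leaving all responses, inner products $x_i^\top x_j$ and weights unchanged, so that*
$$\|\hat\beta-\beta\|\ge\{1-o_P(1)\}\|\beta\|$$
*simultaneously for all $\lambda\ge0$ and all solutions of (2). The same holds for any penalty that is minimized at zero.*

This is compatible with the simulations of Dutta & Genton (2017), whose outliers were placed at fixed locations far from the data cloud.

## 4. WEIGHTS THAT ATTAIN THE BOUNDS

### 4.1. An Optimal Invariant Rule

Let $X_J$ be the matrix with rows $x_i^\top$, $i\in J$. Put
$$L(j)=j\log(\mathrm en/j),\qquad\Lambda=\{\sqrt p+4\sqrt{L(m)}\}^2.$$
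For a threshold $h$, define weights in three steps.

1. Take the lexicographically first set $S$ of $n-m$ indices such that $\|X_J\|^2\le\Lambda$ for every $J\subset S$ with $|J|\le m$. If there is no such set, use equal weights.
2. Compute the unpenalized Huber estimate $\tilde\beta$ from the observations in $S$, with score $\psi(r)=\max\{-h,\min(r,h)\}$. If it is not unique, take the solution of least norm.
3. Set $w_i=\min\{1,h/|y_i-x_i^\top\tilde\beta|\}$ for $i\in S$, and $w_i=0$ otherwise.

This rule is invariant. Screening the predictors before a Huber fit is the strategy of Pensia, Jog, & Loh (2020) for dense regression. Here the fit serves only to produce weights.

**Proposition 5** *Use these weights in (2) with $\lambda=C_1\sqrt{n\log(\mathrm ep/k)}$, where $C_1$ is a suitable absolute constant. If $h$ is a large absolute constant, the estimator attains the upper bound of Proposition 1. If $h\to\infty$ slowly enough, its risk is $\{1/2+o(1)\}\gamma^{3/2}$ under the conditions of Proposition 3.*

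### 4.2. Dropping Invariance

The following benchmark confirms that the loss comes from invariance and not from the use of case weights. Its proof is a routine resilience argument in the sense of Steinhardt, Charikar, & Valiant (2018).

**Proposition 6** *Under the conditions of Proposition 1, some estimator (2) with weights that are not required to be invariant has risk at most $C\{s+\varepsilon\log(1/\varepsilon)\}$.*

## 5. CONCLUSIONS

A better notion of depth cannot remove the terms $\sqrt{mp}/n$ and $(p/n)^{3/2}$, as long as it is rotation invariant. To remove them, the weights must use the coordinate system.

The results concern model (1) and outliers that may depend on the data. The lower bound $\sqrt{mp}/n$ uses the fact that $\Theta_k$ is unbounded, while Proposition 2 does not. We do not treat randomized rules, or re-weighting by LASSO residuals, which is not invariant. The proof of Proposition 4 does apply to any re-weighting under which the altered point keeps the largest weight.

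Two questions remain open. The bounds in Proposition 1 can differ by a factor of up to $\sqrt{\log(1/\varepsilon)}$ when $m\log(\mathrm en/m)>p$. Also, Step 1 of the optimal rule is a combinatorial search, and we do not know whether a polynomial time rule attains the same rate for all $m$.

## APPENDIX

**Notation and standard facts.** The letters $c$ and $C$ denote positive absolute constants whose values may change. Events involving a supremum over $\mathcal N_m(Z)$ are analytic sets. We therefore work with completed probability measures, and make selections by the Jankov–von Neumann theorem.

For a sample and its weights put
$$H=\sum_iw_ix_ix_i^\top,\qquad\Gamma(b)=\sum_iw_ix_i(y_i-x_i^\top b).$$
A vector $\hat\beta$ solves (2) if and only if $\Gamma(\hat\beta)\in\lambda\partial\|\hat\beta\|_1$. Monotonicity of the subdifferential gives, for every $b$,
$$\lambda_{\min}(H)\,\|\hat\beta-b\|\le\operatorname{dist}\{\Gamma(b),\lambda\partial\|b\|_1\}.\tag{A1}$$

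The largest singular value of a $j\times p$ standard Gaussian matrix exceeds $\sqrt j+\sqrt p+t$ with probability at most $\mathrm e^{-t^2/2}$. For $j\ge p$, the smallest falls below $\sqrt j-\sqrt p-t$ with at most the same probability (Davidson & Szarek, 2001). Fix a large constant $C_0$, and call a sample *regular* if

- (R1) $\|X_J\|\le\sqrt p+4\sqrt{L(|J|)}$ for every nonempty $J$;
- (R2) $\|X^\top X-nI\|\le C_0(\sqrt{np}+p)$;
- (R3) $\big|\|x_i\|^2-p\big|\le C_0\sqrt{p\log n}$ for every $i$.

Since $\binom nj\le \mathrm e^{L(j)}$, (R1) holds with probability tending to one. So do (R2) and (R3) when $p\ge\sqrt n$.

**Notation for the lower bounds.** In the proofs of Propositions 1 and 2 and in Lemmas 1–3, which appear at the end, we scale the weights so that $\operatorname{tr}H=p$. Under (R3) this gives $\sum_i w_i=1+o(1)$. Put
$$\Delta=H-I,\qquad D=\|\Delta\|_F^2,\qquad\ell=\log(\mathrm e+n/p).$$
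Call a sample *$a$-uneven* if $\|H\|>200\ell$ or $D\ge ap$.

In *experiment $\mathcal E(\omega)$* we draw $\beta\sim N(0,I/\omega)$, then $Z$ from (1), and independently $\zeta\sim N(0,I)$. The posterior of $\beta$ is $N(\bar\beta,\Omega)$, where $\Omega=(X^\top X+\omega I)^{-1}$ and $\bar\beta=\Omega X^\top y$. Define
$$T_m=\sup_{Z^*\in\mathcal N_m(Z)}\frac{|\zeta^\top\Gamma(\beta)|}{\|H\zeta\|},$$
where $\Gamma$ and $H$ are computed from $Z^*$, and $0/0=0$.

**Proof of Proposition 1.** The upper bound is proved under Proposition 5. For the lower bound we first recall that every estimator has risk at least $c(s+\varepsilon)$.

The term $s$ is the usual bound from Fano's inequality (Raskutti, Wainwright, & Yu, 2011), the Kullback–Leibler divergence between two sample distributions being $n\|\beta-\beta'\|^2/2$. For the term $\varepsilon$ we use the two-point argument of Chen, Gao, & Ren (2018). Take $\beta=0$ and a 1-sparse $\beta'$ of norm $\varepsilon/2$. By Pinsker's inequality the two samples can be coupled to differ in at most $m/4$ places on average. With probability at least $3/4$ they differ in at most $m$ places, so the risk is at least $\varepsilon/4$.

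Now put $u=\sqrt{mp}/n$. If the lower bound were false, there would be a sequence with $n\to\infty$ and
$$R_m=o(s+u+\gamma^{3/2}+\varepsilon).$$
By the preceding paragraph, $s+\varepsilon=o(u+\gamma^{3/2})$. After passing to a subsequence, one of three cases occurs.

- $\gamma$ is bounded away from zero. Then so is $R_m$, by Proposition 2(b).
- $\gamma\to0$ and $u=O(\gamma^{3/2})$. Since $s\ge n^{-1/2}$, we have $p^3/n^2\to\infty$. Proposition 2(a) gives $R_m\ge\gamma^{3/2}/3$.
- $\gamma\to0$, and each of $\gamma^{3/2}$, $\varepsilon$ and $n^{-1/2}$ is $o(u)$. Then $mn/p^2\to\infty$, $m=o(p)$ and $mp/n\to\infty$. Lemmas 1 and 3 give $R_m\ge cu$.

Each case is a contradiction. □

**Proof of Proposition 2.** We first show that no choice of weights makes $H$ very close to $I$. Let $A_i=x_ix_i^\top-\|x_i\|^2I/p$. Then $\Delta=\sum_iw_iA_i$ and
$$\operatorname{tr}(A_iA_j)=(x_i^\top x_j)^2-\|x_i\|^2\|x_j\|^2/p.$$
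Given $x_j$, the sum of this expression over $i\ne j$ has the form $\|x_j\|^2(U_1-U_2/p)$, with $U_1\sim\chi^2_{n-1}$ and $U_2\sim\chi^2_{(n-1)p}$. It is therefore $O_P(p\sqrt{n\log n})=o_P(p^2)$, uniformly in $j$. Adding the diagonal term gives $\sum_i\operatorname{tr}(A_iA_j)=p^2\{1+o_P(1)\}$ uniformly in $j$. The weights are nonnegative, so the Cauchy–Schwarz inequality yields
$$D\ge\frac{\{\operatorname{tr}(\Delta\sum_iA_i)\}^2}{\|\sum_iA_i\|_F^2}=\{1+o_P(1)\}\gamma p.\tag{A2}$$

For (a), fix a small $\delta>0$, and apply Lemmas 1 and 2 with $\omega=4p$ and $a=(1-\delta)\gamma$. In the notation of Lemma 2 we have $\rho\sim\gamma$, and $\pi_n\to1$ by (A2). Now let $\delta$ decrease slowly to zero.

For (b), let $\kappa\to0$ with $\kappa\sqrt p\to\infty$, and take $\omega=p/\kappa$ and $a=\kappa$. Then $\ell$ is bounded, $\rho\sim\kappa$ and $\pi_n\to1$. The two lemmas show that $t_n=\kappa^{3/2}/3$ is attainable for large $n$. Since $\kappa$ may tend to zero arbitrarily slowly, the supremum of the attainable $t_n$ cannot tend to zero along any subsequence. □

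**Proof of Proposition 3.** The condition $s=o(\gamma^{3/2})$ implies $p^3/n^2\to\infty$. Combine Propositions 2(a) and 5. □

**Proof of Proposition 4.** Let $i$ be an index of largest weight. Let $\Pi_i$ be the projection onto the orthogonal complement of $\{x_j:j\ne i\}$, and replace $x_i$ by
$$x^*=(I-\Pi_i)x_i+\|\Pi_ix_i\|\,\Pi_i\beta/\|\Pi_i\beta\|.$$
Some orthogonal map sends $x_i$ to $x^*$ and fixes every other $x_j$. Hence the inner products and the weights are unchanged.

Comparing the objective at $\hat\beta$ and at zero gives
$$w_i(y_i-x^{*\top}\hat\beta)^2\le\sum_jw_jy_j^2\le w_i\|y\|^2.$$
Thus $|x^{*\top}\hat\beta|\le2\|y\|$, and
$$\|\hat\beta-\beta\|\ge(x^{*\top}\beta-2\|y\|)/\|x_i\|.$$

Uniformly in $i$, we have $\|x_i\|^2=p\{1+o_P(1)\}$ and $\|(I-\Pi_i)x_i\|^2=O_P(n)$. Moreover, $\|(I-\Pi_i)\beta\|^2$ is at most the squared projection of $\beta$ on the span of all the predictors, whose mean is $\|\beta\|^2/\gamma$. It follows that $x^{*\top}\beta=\{1+o_P(1)\}\sqrt p\,\|\beta\|$. Finally, $E\|y\|^2=n(1+\|\beta\|^2)=o(p\|\beta\|^2)$. □

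**Proof of Proposition 5.** Assume $2\le h\le\log n$, and put $u=h\sqrt{m\Lambda}/n$. In this proof $o(1)$ denotes a quantity that tends to zero when $\gamma$, $\varepsilon$, $u$, $1/h$ and $1/n$ all do. Unstarred data are clean.

We work on the event where (R1) holds, $\|e\|$ and all singular values of $X$ equal $\sqrt n\{1+o(1)\}$, and
$$\chi:=\|X^\top\psi(e)\|/\|\psi(e)\|\le10\sqrt p.$$
Since $\chi^2\sim\chi_p^2$, this event has probability at least $0.99-o(1)$.

*Step 1: curvature.* Write the Huber objective as a function of $d=b-\beta$. If $\|d\|\le1$, at most $9n/h^2$ of the residuals $e_i-x_i^\top d$ exceed $h$ in absolute value. By (R1), any set of at most $2m+18n/h^2$ rows of $X$ has squared operator norm $o(n)$.

Now delete up to $2m$ clean observations and add arbitrary ones. The resulting objective is convex, and on the unit ball it is strongly convex with modulus $\{1-o(1)\}n$. We obtain the following fact.

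(F) If its gradient at a point $d$ with $\|d\|\le1/2$ has norm $r\le n/4$, then its minimizer is unique and lies within $\{1+o(1)\}r/n$ of $d$.

*Step 2: the clean fit.* Let $d^\circ$ be the least norm minimizer for the full clean sample. Applying (F) at zero gives
$$\|d^\circ\|\le\{1+o(1)\}\chi/\sqrt n\le11\sqrt\gamma.$$
Put $t_i=x_i^\top d^\circ$. We control these numbers by leaving one observation out, as in El Karoui et al. (2013). Let $d^{(i)}$ be the least norm minimizer without observation $i$. By (F), $\|d^{(i)}-d^\circ\|\le2h\|x_i\|/n$. Together with (R1), this gives $\|d^{(i)}\|\le13\sqrt\gamma$ and $|t_i-x_i^\top d^{(i)}|\le h/2$. On our event, therefore,
$$(|t_i|-h)_+^2\le|x_i^\top d^{(i)}|^8\,1\{\|d^{(i)}\|\le13\sqrt\gamma\}.$$
The right side has mean at most $C\gamma^4$, because $x_i$ is independent of $d^{(i)}$. Outside a further event of probability $0.01$,
$$\sum_i(|t_i|-h)_+^2\le Cn\gamma^4.\tag{A3}$$

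*Step 3: the contaminated score.* Fix any $Z^*\in\mathcal N_m(Z)$. The set $S$ exists, since any $n-m$ unaltered observations qualify. Split $S$ into its unaltered part $G$ and the remainder $O$. Then $|G^c|\le2m$ and $|O|\le m$, so $\|X_{G^c}\|^2\le2\Lambda$ and $\|X^*_O\|^2\le\Lambda$.

The gradient at $d^\circ$ of the Huber objective on $S$ thus has norm at most $3h\sqrt{m\Lambda}$. By (F), the vector $d^*=\tilde\beta-\beta$ satisfies $\|d^*-d^\circ\|\le4u$. The count in Step 1 also gives $\lambda_{\min}(H)\ge\{1-o(1)\}n$, and clearly $\|H\|\le2n$.

The Huber equations say that $\Gamma(\tilde\beta)=0$, so $\Gamma(\beta)=Hd^*$. Define
$$w_i^\circ=\min\{1,h/|e_i-t_i|\},\qquad H^\circ=\sum_iw_i^\circ x_ix_i^\top,\qquad A=\sum_{i\in O}w_ix_i^*x_i^{*\top}.$$
Then
$$(H-H^\circ)d^\circ=\sum_{i\in G}(w_i-w_i^\circ)t_ix_i-\sum_{i\notin G}w_i^\circ t_ix_i+Ad^\circ.$$
The weight function takes values in $[0,1]$ and is $1/h$-Lipschitz. Hence, for $i\in G$,
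$$|(w_i-w_i^\circ)t_i|\le|x_i^\top(d^*-d^\circ)|+(|t_i|-h)_+.$$
By (A3) the first sum has norm at most $Cn(u+\gamma^2)$. The second has norm at most $\sqrt{2\Lambda}\,(h\sqrt{2m}+C\sqrt n\gamma^2)$, which obeys the same bound. Since $0\preceq A\preceq\Lambda I$, we also have $\|A-\Lambda I/2\|\le\Lambda/2$. With $V=H^\circ d^\circ+\Lambda d^\circ/2$, we conclude that
$$\|\Gamma(\beta)-V\|\le\tfrac12\Lambda\|d^\circ\|+Cn(u+\gamma^2).\tag{A4}$$

*Step 4: the penalty.* The vector $V$ depends only on $(X,e)$ and rotates with the predictors. It is therefore spherically distributed, and we may write $V=\|V\|g/\|g\|$ with $g\sim N(0,I)$. On our event $\|V\|\le C\sqrt{np}$. Outside a further event of probability $0.01$, we thus have $|V_j|\le C_2\sqrt n|g_j|$ for all $j$.

Take $\theta=\sqrt{2\log(\mathrm ep/k)}$ and $\lambda=C_2\sqrt n\,\theta$. As in Chandrasekaran et al. (2012),
$$\operatorname{dist}^2(V,\lambda\partial\|\beta\|_1)\le C_2^2n\Big\{\sum_{\beta_j\ne0}(|g_j|+\theta)^2+\sum_{\beta_j=0}(|g_j|-\theta)_+^2\Big\}.$$
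Since $E(|g_j|-\theta)_+^2\le\mathrm e^{-\theta^2/2}$, the right side is at most $Cn^2s^2$ with probability at least $0.99$.

By (A1) and (A4), with probability at least $0.96-o(1)$ and simultaneously for all $Z^*$,
$$\|\hat\beta-\beta\|\le C(s+u+\gamma^2)+\{\tfrac12+o(1)\}\frac\Lambda n\frac\chi{\sqrt n}.\tag{A5}$$

For Proposition 1, fix $h$ large, and then take $c_0$ small and $n_0$ large. We have $u\le C\{\sqrt{mp}/n+\varepsilon\sqrt{\log(1/\varepsilon)}\}$. The last term of (A5) is at most
$$C\{\gamma+\varepsilon\log(\mathrm e/\varepsilon)\}\sqrt\gamma\le C(\gamma^{3/2}+\sqrt{mp}/n).$$

For Proposition 3, the condition $\varepsilon=o(\gamma^2)$ gives $\Lambda\sim p$. It also gives $u=o(\gamma^{3/2})$ if $h\to\infty$ slowly enough. Since $\chi/\sqrt p\to1$ in probability, (A5) bounds the risk by $\{1/2+o(1)\}\gamma^{3/2}$. Proposition 2(a) gives the reverse inequality. □

**Proof of Proposition 6.** Let $N(v)$ be the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value. Put $r=C\{s+\varepsilon\log(1/\varepsilon)\}$.

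With probability at least $0.9$, every set $G$ with $|G^c|\le2m$ satisfies
$$X_G^\top X_G\succeq nI/2,\qquad N(X_G^\top e_G)\le nr.$$
The first bound follows from (R1) and the bound on the smallest singular value. For the second, use $N(X^\top e)\le Cns$. Union bounds also show that $\|e_{G^c}\|^2\le CL(m)$, and that any $k$ columns of $X_{G^c}$ have squared operator norm at most $C\{L(m)+ns^2\}$.

Given $Z^*$, choose a set $S$ of size $n-m$ and a vector $b\in\Theta_k$ such that
$$N\Big\{\sum_{i\in S\setminus J}x_i^*(y_i^*-x_i^{*\top}b)\Big\}\le nr\quad\text{for all }J\subset S\text{ with }|J|\le m.$$
On the event above, any $n-m$ unaltered observations and $b=\beta$ qualify. Use the indicator of $S$ as the weights, with $\lambda=nr/\sqrt k$. If no pair qualifies, use equal weights.

Let $G$ be the unaltered part of $S$. Then $N\{X_G^\top X_G(b-\beta)\}\le2nr$. As $b-\beta$ is $2k$-sparse, this gives $\|b-\beta\|\le6r$.

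Next, $N\{\Gamma(b)\}\le nr$, so all but $k$ entries of $\Gamma(b)$ are at most $\lambda$ in absolute value. Hence $\operatorname{dist}\{\Gamma(b),\lambda\partial\|b\|_1\}\le3nr$, and (A1) gives $\|\hat\beta-b\|\le6r$. □

**Lemma 1.** *Fix an invariant rule. Suppose that $P(T_m>t)\ge1/8$ in $\mathcal E(\omega)$, where $t\le\frac12\sqrt{p/\omega}$. If $p$ is large, there is a $\beta\in\Theta_2$ with $\|\beta\|\le2\sqrt{p/\omega}$ for which the following has probability greater than $1/10$: for some $Z^*\in\mathcal N_m(Z)$, every solution of (2), for every $\lambda$, is farther than $t$ from $\beta$.*

**Proof of Lemma 1.** With probability tending to one,
$$0.9\le\|\beta\|\sqrt{\omega/p}\le2,\qquad|\zeta^\top\beta|\le0.1\|\zeta\|\|\beta\|.$$
Fix such a pair $(\beta,\zeta)$ for which the conditional probability of $T_m>t$ exceeds $1/10$.

Rotating $\beta$, $\zeta$ and the predictors together preserves both the model and $T_m$. We may therefore assume that $\zeta$ is proportional to $(1,-1,0,\dots,0)$, and that $\beta=(\beta_1,\beta_2,0,\dots,0)$ with $\beta_1+\beta_2>0$. The two inequalities above then give $\min(\beta_1,\beta_2)>\frac12\sqrt{p/\omega}\ge t$.

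Suppose that a solution satisfies $\|\hat\beta-\beta\|\le t$. Its first two entries are positive, so the first two entries of $\Gamma(\hat\beta)$ both equal $\lambda$. Hence $\zeta^\top\Gamma(\hat\beta)=0$, and
$$|\zeta^\top\Gamma(\beta)|=|\zeta^\top H(\hat\beta-\beta)|\le t\|H\zeta\|.$$
When $T_m>t$, this inequality fails for some $Z^*$. □

**Lemma 2.** *Put $\nu=n+\omega$ and $\rho=p/\nu$. Suppose that $n\to\infty$, $p\ge\sqrt n$, $a\ge\rho/2$, $a\ell\to0$ and $a\sqrt p\to\infty$. Let $\pi_n$ be the probability in $\mathcal E(\omega)$ that $Z$ is $a$-uneven. For every fixed $\delta\in(0,1/4)$,*
$$P\{T_1>(\tfrac12-2\delta)a\sqrt\rho\}\ge\pi_n/2-o(1).$$

**Proof of Lemma 2.** Implied constants may depend on $\delta$. Put $M=(\nu\Omega)^{1/2}$. Then $\beta=\bar\beta+Mg/\sqrt\nu$, where $g\sim N(0,I)$ is independent of $Z$. For a regular sample, (R2) gives $\|M-I\|=O(\sqrt\rho)=o(1)$.

*Step 1: an observation that the other weights do not offset.* In a regular $a$-uneven sample, call an index $i$ *exposed* if one of the following holds:

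(A) $\|H\|>200\ell$, and $w_i$ is the largest weight;

(B) $\|H\|\le200\ell$, and
$$F_i:=x_i^\top\Delta Mx_i-\operatorname{tr}(\Delta M)\ge(1-2\delta)D+\frac{\delta\|\Delta x_i\|^2}{200\ell}.$$

We claim that an exposed index exists for large $n$. Only the case $\|H\|\le200\ell$ needs proof. There $D\ge ap\ge\rho p/2$. Since $\operatorname{tr}\Delta=0$, we have
$$|\operatorname{tr}(\Delta M)|\le\sqrt D\,\|M-I\|_F=O(D).$$
Using $H=I+\Delta$, we obtain
$$\sum_iw_iF_i=\operatorname{tr}(\Delta M\Delta)+\Big(1-\sum_iw_i\Big)\operatorname{tr}(\Delta M)=\{1+o(1)\}D.$$
Also $\sum_iw_i\|\Delta x_i\|^2=\operatorname{tr}(\Delta^2H)\le200\ell D$. Averaging over $i$ with the weights $w_i$ proves the claim.

*Step 2: placing an exposed observation.* Let $Z_{-i}$ be the sample without observation $i$. Let $\mathcal A_i$ be the set of $x\in\mathbb R^p$ such that, for some $y$, inserting $(x,y)$ in position $i$ gives a regular $a$-uneven sample in which $i$ is exposed. This set depends only on $Z_{-i}$. Let $\mu_i$ be its standard Gaussian measure.

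Since $x_i$ is independent of $Z_{-i}$,
$$P(x_i\in\mathcal A_i,\ \mu_i<n^{-2})\le n^{-2}.$$
By Step 1 and a union bound, with probability at least $\pi_n-o(1)$ the sample $Z$ is regular and some $\mu_i$ is at least $n^{-2}$. We work on this event and take the first such $i$, which is a function of $Z$.

Let $\tau$ be an independent fair random sign, and put
$$\xi=(\zeta+\tau g)/\sqrt2,\qquad\eta=(\zeta-\tau g)/\sqrt2.$$
Then $Z$, $\xi$, $\eta$ and $\tau$ are independent, and $\xi$ and $\eta$ are standard normal. A set $\mathcal A$ of Gaussian measure $\mu$ satisfies $E\exp\{\operatorname{dist}^2(\xi,\mathcal A)/4\}\le1/\mu$ (Maurey, 1991). Hence, except with probability $n^{-2}$, there is an $x^*\in\mathcal A_i$ with
$$\|x^*-\xi\|\le4\sqrt{\log n}.$$
Select the corresponding sample $Z^*\in\mathcal N_1(Z)$ as a function of $(Z,\xi)$.

From now on $w_i$, $H$, $\Gamma$, $\Delta$, $D$, $F=F_i$ and $M^*$ refer to $Z^*$, while $M$ and $\bar\beta$ refer to $Z$. We have
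$$\zeta^\top\Gamma(\beta)=\zeta^\top\Gamma(\bar\beta)-\frac{\tau U}{2\sqrt\nu},\qquad U=(\xi+\eta)^\top HM(\xi-\eta).$$
Because $\zeta=(\xi+\eta)/\sqrt2$, the sign $\tau$ is independent of the pair $(\zeta^\top\Gamma(\bar\beta),U)$. Given $(Z,\xi,\eta)$, it follows that $|\zeta^\top\Gamma(\beta)|\ge|U|/(2\sqrt\nu)$ with probability at least $1/2$. It remains to prove that
$$U/\|H\zeta\|\ge\{1-2\delta-o_P(1)\}a\sqrt p.\tag{A6}$$

*Step 3: case (A).* Since $L(j)\le p+2\ell j$, (R1) gives $\|X^*_J\|^2\le34p+64\ell|J|$. Integrating this over the level sets $J=\{j:w_j>t\}$, $0<t<w_i$, yields
$$\|H\|\le34pw_i+64\ell\sum_jw_j.$$
As $\|H\|>200\ell$, we get $\|H\|\le68pw_i$ and $pw_i>2.9$. Now
$$U=x^{*\top}Hx^*-\eta^\top H\eta+o_P(p\|H\|).$$
Here $x^{*\top}Hx^*\ge w_i\|x^*\|^4$ and $\eta^\top H\eta=p+o_P(p\|H\|)$. Outside an event of probability $o(1)$, therefore, $U\ge w_ip^2/2$ and $\|H\zeta\|\le70w_ip^{3/2}$. This proves (A6), since $a\to0$.

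*Step 4: case (B).* Here $F\ge(1-2\delta)D\ge(1-2\delta)ap$. Thus $F/\sqrt p\to\infty$, and $F$ exceeds every fixed power of $\log n$. From (B), $\|\Delta\|\le200\ell$ and $\|M^*-I\|=O(\sqrt\rho)$, we obtain
$$\|\Delta x^*\|+\|\Delta\xi\|=O(\sqrt{\ell F}),\qquad\|\Delta M^*\xi\|=O(\ell\sqrt F),\qquad\|\Delta\eta\|=O_P(\sqrt F).$$
The matrices $M^{-2}$ and $(M^*)^{-2}$ are close to $I$ and differ by $(x^*x^{*\top}-x_ix_i^\top)/\nu$. The power series for the inverse square root therefore gives $\|M-M^*\|=O(\rho)$.

Split $U$ into three terms according to
$$HM=M+\Delta(M-M^*)+\Delta M^*.$$
The first term is $O_P(\sqrt p)=o_P(F)$, because $\xi+\eta$, $\xi-\eta$ and $M$ are independent. The second is $O_P(\sqrt{\ell F}\,\rho\sqrt p)=O_P(F\sqrt{a\ell})=o_P(F)$.

For the third term, use the independence of $\eta$ from $(Z^*,\xi)$. The cross terms are $O_P(\ell\sqrt F)$, and
$$\eta^\top\Delta M^*\eta=\operatorname{tr}(\Delta M^*)+O_P(\sqrt F),$$
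$$\xi^\top\Delta M^*\xi=x^{*\top}\Delta M^*x^*+O(\ell\sqrt{F\log n}).$$
Altogether $U=F\{1+o_P(1)\}$. Since $\|H\zeta\|\le\|\zeta\|+O_P(\sqrt{\ell F})$,
$$\frac{\|H\zeta\|}U\le\frac1{a\sqrt p}\Big\{\frac{1+o_P(1)}{1-2\delta}+O_P(\sqrt{a\ell})\Big\}.$$
This gives (A6). □

**Lemma 3.** *Suppose that $\gamma\to0$, $m\le p$, $mp/n\to\infty$ and $mn/p^2\to\infty$. Then, in $\mathcal E(1)$, $P(T_m>c\sqrt{mp}/n)\ge1/8$ for large $n$.*

**Proof of Lemma 3.** The conditions imply $p^2/n\to\infty$ and $m^3/n\to\infty$. Lemma 2 therefore applies with $a=\sqrt\gamma$. If $\pi_n\ge1/2$ it gives the result, because $\gamma\ge\sqrt{mp}/n$. Assume from now on that $\pi_n<1/2$.

*Step 1: a coupling.* Draw $(\beta^\circ,Z^*)$ as in $\mathcal E(1)$. In this proof $X$, $y$, $e$, $H$, $\Gamma$, $\bar\beta$ and $\Omega$ refer to $Z^*$. Draw an independent uniform subset $J$ of size $m$. Let $N(\bar\beta_J,\Omega_J)$ be the posterior given the observations outside $J$, and put
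$$\beta=\bar\beta_J+\Omega_J^{1/2}g,\qquad\xi=X_J^\top e_J/\|e_J\|,\qquad\zeta=(\xi+\eta)/\sqrt2,$$
where $g$ and $\eta$ are fresh standard normal vectors. Form $Z$ from $Z^*$ by replacing the observations in $J$ with fresh draws from (1) at $\beta$.

Given $J$, $\beta^\circ$, $e_J$ and the observations outside $J$, the vector $\xi$ is standard normal. It is thus independent of $(\beta,Z)$. Hence $(\beta,Z,\zeta)$ follows $\mathcal E(1)$, and $Z^*\in\mathcal N_m(Z)$.

We work on the event that $Z^*$ is regular, $\|H\|\le200\ell$ and $D<\sqrt\gamma\,p$. Its probability is at least $1/2-o(1)$. With $\bar\Gamma=\Gamma(\bar\beta)$,
$$\zeta^\top\Gamma(\beta)=\zeta^\top\bar\Gamma+\zeta^\top H(\bar\beta-\bar\beta_J)-\zeta^\top H\Omega_J^{1/2}g.\tag{A7}$$

*Step 2: the last two terms.* Let $B=n^{-1}\sum_je_j^2x_jx_j^\top$. Averaging over $J$ alone gives
$$m^{-1}E_J\{X_J^\top e_Je_J^\top X_J\}\preceq B+(\varepsilon/n)X^\top ee^\top X.\tag{A8}$$
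We have $E\|B-I\|_F^2\le3p(p+2)/n$ and $E\|X^\top e\|^2=np$. Since $\varepsilon\le\gamma$, it follows that
$$m^{-1}E_J\|\Delta X_J^\top e_J\|^2\le D+\|\Delta\|\sqrt D\,\|B-I\|_F+O_P(\varepsilon\ell^2p)=o_P(p).$$
Also $\|e_J\|^2/m\to1$ in probability, and $\|\Delta\eta\|^2=O_P(D)$. Therefore $\|H\zeta-\zeta\|=o_P(\sqrt p)$.

Next, put $d=\beta^\circ-\bar\beta_J$. This vector is independent of $(X_J,e_J)$ and has norm $O_P(\sqrt\gamma)$. The normal equations give
$$\bar\beta-\bar\beta_J=\Omega X_J^\top(e_J+X_Jd).$$
Here $\|n\Omega-I\|=o_P(1)$ and $\|X_J^\top X_Jd\|=O_P(\sqrt{pm\gamma})$. Hence $\bar\beta-\bar\beta_J=(\sqrt m/n)(\xi+r)$ with $\|r\|=o_P(\sqrt p)$.

Put $\theta=p\sqrt m/n$. The last term of (A7) is $O_P(\sqrt\gamma)=o_P(\theta)$, since $mp/n\to\infty$. We conclude that
$$\sqrt2\,\zeta^\top\Gamma(\beta)=W+o_P(\theta),\qquad W=\theta+\xi^\top\bar\Gamma+\eta^\top\bar\Gamma.\tag{A9}$$

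*Step 3: the weights cannot cancel $\theta$.* Given $Z^*$, the vector $X^\top e$ has mean $\bar\beta$ and covariance $X^\top X\Omega X^\top X\preceq X^\top X$. Also $E\|\bar\beta\|^2\le p$.

For fixed $e$, the Gaussian Chevet inequality gives $E\|\operatorname{diag}(e)X\|\le\|e\|+\sqrt p\max_j|e_j|$ (Vershynin, 2018, Section 8.7). Together with Gaussian concentration, this yields $E\|B\|\le C(1+\gamma\log n)$. Since $\bar\Gamma$ is a function of $Z^*$, taking conditional expectations in (A8) gives
$$\xi^\top\bar\Gamma=O_P\big(\|\bar\Gamma\|\sqrt{1+\gamma\log n}\big).$$

If $\gamma\log n>1$, this quantity is $o_P(\theta)$. Indeed, in that case $\theta\ge n^{1/6}/\log n$ for large $n$. On the other hand, given $X$, the residual vector $y-X\bar\beta$ is $N\{0,(XX^\top+I)^{-1}\}$, so
$$\|\bar\Gamma\|\le C\|H\|^{1/2}\max_j|y_j-x_j^\top\bar\beta|=O_P(\log n).$$

In either case there is an absolute constant $K\ge1$ such that $|\xi^\top\bar\Gamma|\le K\|\bar\Gamma\|+\theta/8$, outside an event of probability $0.05$. Condition on $(Z^*,\xi)$ satisfying this bound. Then $W$ is normal with standard deviation $\|\bar\Gamma\|$.

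- If $\|\bar\Gamma\|\le\theta/(8K)$, its mean is at least $3\theta/4$, and $W\ge\theta/2$ with probability at least $0.95$.
- If $\|\bar\Gamma\|>\theta/(8K)$, the bound on the normal density gives $|W|\ge\theta/(200K)$ with probability at least $0.95$.

Finally, use (A9) and $\|H\zeta\|=\sqrt p\{1+o_P(1)\}$. They give $T_m>c\theta/\sqrt p=c\sqrt{mp}/n$ with probability at least $0.4-o(1)$. □
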